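# A Direct Proof of Almost Sure Termination for a Corrected Segment Algorithm in Stochastic Bilevel Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaivoronski and Werner proposed a stochastic quasi-gradient algorithm for bilevel programs with recourse, a convex leader's problem and affine follower's optimality conditions. Their main theorem says that it stops with probability 1 near a local minimum. Two examples show that this is false as printed. We prove the conclusion for the same problems, search directions and step sizes after truncating the multipliers and correcting the two stopping rules. We make explicit the regularity the method needs, chiefly solvable recourse problems and bounded second moments. As in the original theorem, the tests use exact expectations. The proof is self-contained and rests on a single one-step inequality.

**Key-words:** bilevel structure, stochastic programming with recourse, stochastic quasi-gradient method, two time scales, Lyapunov function.

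## 1 Introduction

The method of Gaivoronski and Werner [GW07] divides the feasible set of a stochastic bilevel program into finitely many convex segments. An inner algorithm minimizes over one segment by a stochastic Lagrangian iteration. An outer algorithm tests the result for strong stationarity and, if the test fails, moves to another segment. The main result, Theorem 12 of [GW07], asserts that this process stops with probability 1 in the vicinity of a local minimum. Its proof takes the convergence of the inner iteration from [Erm88] and the validity of the test from [Fle05].

The printed statement cannot be proved. The inner iterates may stay away from the solution forever (Example 7), and the test may fail at every feasible point (Example 8). We therefore prove a corrected statement, Theorem 6, with three changes to the algorithm.

1. The multipliers are truncated. The bounds for those of the inner Lagrangian tend to infinity and do not depend on the size of optimal multipliers.
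2. The inner convergence test, which [GW07] leaves to the user, certifies an accuracy $\tau$.
3. A change of segment must gain more than $\tau$, and the algorithm stops if no such change is available nearby.

The problem class, search directions, step size conditions and stationarity test are retained. "Vicinity" means any prescribed distance, attained for sufficiently small $\tau$. Assumption 2 below lists the conditions that [GW07] uses tacitly.

The main difficulty is the inner iteration. Its step size rule, with the multipliers on a faster time scale, goes back to Nurminski and Verchenko [NV77], and we claim no priority for convergence with bounded multipliers. The Lagrangian is linear in the multipliers, so its maximizer is not unique and jumps as the decision moves. Existing analyses of this situation pass to limiting differential inclusions [RB15, YB16] or cut the iteration into blocks [LJJ24]. Lyapunov functions made of a slow term and a fast tracking term are simpler, but those of [Doa21, CZZZ26] rely on curvature in the fast variable. Other results assume strict convexity [RYY19], or change the search directions by regularization [ZLS26] or augmentation [LCX+26].

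We use a slow term and a tracking term too, but weight the tracking error of each multiplier by the absolute value of its constraint. The weight vanishes exactly where the maximizer jumps, so the tracking term is Lipschitz. We have not seen this device elsewhere. It removes the need for limiting dynamics, blocks, saddle points and constraint qualifications on the segments. The only limit theorem we use is that a martingale bounded in $L^2$ converges almost surely.

The other ingredients are known. Growing truncations are familiar from [CZ86], and the proof of Theorem 3 is the usual convexity argument [Fle05, Ye05]. Termination by strict decrease of finitely many segment values is standard; see [HLZZ26] for a recent use.

Section 2 fixes the notation, Section 3 contains the algorithms and the proof, and Section 4 gives the counterexamples. Section 5 concludes.

## 2 Notation and deterministic preliminaries

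Problem (9) of [GW07] is

$$
\begin{aligned}
&\min_{y\in Y}\ F(y,z)=F_1(y,z)+\mathbb E\,Q(y,\omega)\quad\text{subject to}\quad G(y,z)\le0,\\
&z=\arg\min_{z'\in Z}\{f(y,z')\mid g(y,z')\le0\},
\end{aligned}\tag{1}
$$

where $f=\mathbb E f_1(\cdot,\omega)$, $g=\mathbb E g(\cdot,\omega)$ has $q$ components, and

$$
Q(y,\omega)=\min_{y_2\in Y_2}\{F_2(y,y_2,\omega)\mid W_1(\omega)y_2=h_1(\omega)-T_1(\omega)y\}.\tag{2}
$$

**Assumption 1** *The sets $Y,Z$ are convex and compact, and $Y_2$ is convex. The functions $F_1$, $G_i$ and $F_2(\cdot,\cdot,\omega)$ are convex and continuously differentiable. The function $f$ is convex in $z$, and $\nabla_zf$ and $g$ are affine in $(y,z)$. For every feasible $y$, the follower's problem has a Slater point and a unique solution.*

This is the part of the setting and of Assumptions 2–4 of [GW07] that we need. Absolute continuity of $\omega$ plays no role. As in [GW07], a feasible point is available, and the condition $z\in Z$ carries no multiplier: it is included in $g\le0$ or is redundant.

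Put $x=(y,z,\lambda)$, $B=\nabla_zg$ and $e_0(x)=\nabla_zf(y,z)+B^T\lambda$. By the Karush–Kuhn–Tucker theorem for linear constraints, the feasible pairs $(y,z)$ are the projections of the points of $Y\times Z\times\mathbb R^q_+$ with

$$
G\le0,\qquad e_0=0,\qquad g\le0,\qquad\lambda^Tg=0.
$$

We call these points $x$ *feasible*.

**Definition 1** *A feasible $x^*$ is a* local minimum *if $F(x)\ge F(x^*)$ for all feasible $x$ near $x^*$. It is a* local minimum in $y$ *if this holds for all feasible $x$ with $y$ near $y^*$.*

The first notion is the one delivered by the stationarity test of [GW07]. The second is stronger.

**Definition 2** *For $s=(I,J)$ with $I\cup J=\{1,\dots,q\}$, the* segment $P_s$ *consists of the feasible points with $g_i=0$ for $i\in I$ and $\lambda_i=0$ for $i\in J$. The segment of a feasible point is the one for which $I$ and $J$ list all its vanishing $g_i$ and $\lambda_i$.*

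**Proposition 1** *Under Assumption 1, the feasible set is compact.*

**Proof.** It is closed. Suppose that $x_n$ are feasible and $|\lambda_n|\to\infty$. We may assume that they lie in one segment $(I,J)$, that $(y_n,z_n)\to(y,z)$, and that $\lambda_n/|\lambda_n|\to\mu$. The cone generated by the rows $B_i$, $i\notin J$, is closed, so it contains $-\nabla_zf(y,z)$. Hence $y$ is feasible. Moreover $0\ne\mu\ge0$, $B^T\mu=0$ and $\mu^Tg(y,z)=0$. Thus $\mu^Tg(y,\cdot)\equiv0$, which contradicts the Slater condition. ■

Fix a bound $\Lambda$ for all feasible $\lambda_i$ and put $X=Y\times Z\times[0,\Lambda]^q$. Within $X$, the segment $P_s$ is given by the convex inequalities and affine equations

$$
G\le0,\quad g_i\le0\ (i\notin I),\quad-\lambda_i\le0\ (i\notin J);\qquad e_0=0,\quad g_i=0\ (i\in I),\quad\lambda_i=0\ (i\in J).
$$

Collect their left-hand sides in a vector $c(x)$, which is Lipschitz on $X$. Let $\sigma_i=0$ for an inequality and $\sigma_i=1$ for an equation, and write $c_i^\pm=\max\{\pm c_i,0\}$. The residual

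$$
r_s(x)=\sum_i\big(c_i^+(x)+\sigma_ic_i^-(x)\big)
$$

vanishes on $X$ exactly at the points of $P_s$. For nonempty $P_s$, let $m_s=\min_{P_s}F$ and let $S_s$ be the set of minimizers. These exist by Proposition 2 below.

## 3 The stochastic algorithm and its convergence

Let $c(x,\omega)$ be $c(x)$ with $f,g$ replaced by their sampled versions. Given a solution $y_2$ of (2) and a Lagrange multiplier $v_R$, put

$$
\pi(y,\omega)=\nabla_yF_2(y,y_2,\omega)-T_1(\omega)^Tv_R.
$$

**Assumption 2** *For each $y\in Y$, problem (2) almost surely has a measurably chosen solution and multiplier, and $Q(y,\cdot)$ is integrable. The samples $c(x,\omega)$ and $\nabla c(x,\omega)$ are unbiased for $c(x)$ and $\nabla c(x)$. Their second moments, and that of $\pi$, are bounded on bounded sets.*

**Proposition 2** *Under Assumptions 1 and 2, $F$ is convex and Lipschitz on $X$, and $\nabla F_1+\mathbb E\pi$ is a subgradient of $F$, where $\pi$ is placed in the $y$-coordinates.*

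**Proof.** Let $y_2,y_2'$ solve (2) at $y,y'$. The multiplier condition at $y$ gives

$$
\nabla_{y_2}F_2^T(y_2'-y_2)\ge v_R^TW_1(y_2'-y_2)=-v_R^TT_1(y'-y).
$$

Convexity of $F_2$ now yields $Q(y',\omega)\ge Q(y,\omega)+\pi(y,\omega)^T(y'-y)$. Take expectations. A function with uniformly bounded subgradients at all points of a convex set is convex and Lipschitz there. ■

The optimality conditions (11) of [GW07] can be written as follows. A feasible $x^0$ is *strongly stationary* if there are multipliers such that the gradient of

$$
\ell(x)=F+\kappa^TG+\nu^Te_0+\zeta^Tg-\chi^T\lambda,
$$

formed with the subgradient of Proposition 2, vanishes at $x^0$, and

- $\kappa\ge0$ and $\kappa^TG(x^0)=0$;
- $\chi_i=0$ if $\lambda_i^0>0$, and $\zeta_i=0$ if $g_i(x^0)<0$;
- $\zeta_i,\chi_i\ge0$ if $\lambda_i^0=g_i(x^0)=0$.

**Theorem 3** *Under Assumptions 1 and 2, a strongly stationary point $x^0$ is a local minimum. If the follower's multiplier $\lambda^0$ is unique, it is a local minimum in $y$.*

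**Proof.** The function $\ell$ is convex, so $x^0$ minimizes it, and $\ell(x^0)=F(x^0)$. Let $x$ be feasible and near $x^0$. If $\lambda_i^0>0$, then $\lambda_i>0$ and so $g_i(x)=0$. If $g_i(x^0)<0$, then $g_i(x)<0$ and so $\lambda_i=0$. In these two cases $\zeta_ig_i(x)-\chi_i\lambda_i$ vanishes, and in the remaining case it is nonpositive. Hence $F(x)\ge\ell(x)\ge F(x^0)$.

If $\lambda^0$ is unique, then $x^0$ is the only feasible point with $y=y^0$. By compactness, $y\to y^0$ then forces $x\to x^0$ on the feasible set. ■

The algorithms use a search radius $\beta>0$ and a tolerance $\tau>0$.

**Algorithm 1: Search over segments.**

Step 0. (Initialization) Choose a feasible $x$.

Step 1. (Segment) Let $P_s$ be the segment of $x$.

Step 2. (Iteration) Run Algorithm 2 on $P_s$ from $x$ and obtain $\bar x$.

Step 3. (Optimality test) If $\bar x$ is feasible and strongly stationary, stop.

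Step 4. (Descent) If some feasible $x$ satisfies $|y-\bar y|\le\beta$ and $F(x)<F(\bar x)-\tau$, go to Step 1 with this $x$. Otherwise stop at $\bar x$.

Step 4 amounts to one convex problem per segment. It replaces the search over index sets in system (17) of [GW07].

For the inner iteration, let $L(x,w)=F(x)+w^Tc(x)$. Here $w$ combines the multipliers $u\ge0$ of the inequalities and $v$ of the equations. The step sizes are deterministic and positive, and satisfy conditions (23) of [GW07]:

$$
\sum_k\alpha^k=\infty,\quad\sum_k(\alpha^k)^2<\infty\quad(\alpha=\alpha_x,\alpha_u,\alpha_v),\qquad
\rho_k:=\max\Big\{\frac{\alpha_x^k}{\alpha_u^k},\frac{\alpha_x^k}{\alpha_v^k}\Big\}\to0.\tag{3}
$$

Write $a_k=\alpha_x^k$. Let $b_{k,i}$ be $\alpha_u^k$ for an inequality and $\alpha_v^k$ for an equation. Choose deterministic bounds with

$$
\max\{1,|w^0|_\infty\}\le R_0\le R_1\le\cdots,\qquad R_k\to\infty,\qquad R_k^5\rho_k\to0.\tag{4}
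$$

This is always possible: take $R_k=\max\{N,\inf_{j\ge k}\rho_j^{-1/6}\}$ with any $N\ge\max\{1,|w^0|_\infty\}$.

**Algorithm 2: Minimization on a segment.**

Step 0. (Initialization) Take $x^0$ from Algorithm 1 and any $w^0$ with $u^0\ge0$. Set $k=0$.

Step 1. (Directions) Over a fresh independent sample of any prescribed size $N_k\ge1$, let $\xi^k$ and $\eta^k$ be the averages of

$$
\nabla F_1(x^k)+\pi(y^k,\omega)+\nabla c(x^k,\omega)^Tw^k\qquad\text{and}\qquad c(x^k,\omega).
$$

Step 2. (Update) With $\Pi$ denoting projection, set

$$
x^{k+1}=\Pi_X(x^k-a_k\xi^k),\qquad w_i^{k+1}=\Pi_{[-\sigma_iR_k,\,R_k]}(w_i^k+b_{k,i}\eta_i^k).\tag{5}
$$

Step 3. (Convergence) If the convergence test accepts $x^{k+1}$, return it. Otherwise increase $k$ and go to Step 1.

The directions are (20)–(22) of [GW07]. The convergence test may be any rule that accepts all points of $X$ sufficiently near $S_s$, and accepts only points with

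$$
r_s(x)\le\tau,\qquad F(x)\le m_s+\tau.\tag{6}
$$

**Remark 4** Condition (6) is itself such a rule. If $F$ is continuously differentiable, as [GW07] takes it to be, a rule that does not involve $m_s$ is

$$
r_s(x)\le\tau,\qquad\max_{x'\in P_s}\nabla F(x)^T(x-x')\le\tau.
$$

It implies (6) by convexity, and both left-hand sides are continuous and vanish on $S_s$. The rule suggested as an example in [GW07], that the running mean of the objective stalls, certifies nothing. With tiny initial steps it can be met next to the starting point.

**Theorem 5** *Let Assumptions 1 and 2 and conditions (3), (4) hold, and let $P_s\ne\emptyset$. If the iteration (5) is continued indefinitely, then $\operatorname{dist}(x^k,S_s)\to0$ with probability 1.*

**Proof.** We drop the index $s$. Let $\mathbb E_k$ denote expectation given the history before the $k$-th sample, and let $C$ denote constants independent of $k$. By Proposition 2 and Assumption 2, $\mathbb E_k\xi^k$ is a subgradient of $L(\cdot,w^k)$ at $x^k$, and

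$$
\mathbb E_k\eta^k=c(x^k),\qquad\mathbb E_k|\xi^k|^2\le CR_k^2,\qquad\mathbb E_k|\eta^k|^2\le C.
$$

Put $\gamma_k=\alpha_u^k+\alpha_v^k$ and $\Delta_k=R_k^{-2}-R_{k+1}^{-2}$. Then $\sum(\gamma_k^2+\Delta_k)<\infty$, and $a_kR_k\le\rho_kR_k\gamma_k\le C\gamma_k$.

*The Lyapunov function.* Let $x\in X$, $R\ge1$ and $w_i\in[-\sigma_iR,R]$. Set $t_i=R$ if $c_i(x)>0$, and $t_i=-\sigma_iR$ otherwise. Thus $t$ maximizes $L(x,\cdot)$ over this box. The gaps $d_i=c_i(x)(t_i-w_i)$ satisfy

$$
0\le d_i\le2R|c_i(x)|,\qquad L(x,w)=F(x)+R\,r(x)-\sum_id_i.\tag{7}
$$

Define

$$
H(x,w,R)=R^{-4}\sum_i|c_i(x)|(t_i-w_i)^2
=R^{-4}\sum_i\big[c_i^+(x)(R-w_i)^2+c_i^-(x)(w_i+\sigma_iR)^2\big].
$$

The second expression shows that $0\le H\le CR^{-2}$ and $|\partial H/\partial R|\le CR^{-3}$. It also shows that $H$ is Lipschitz in $x$ with constant $CR^{-2}$, and in $w$ with constant $C$. Put

$$
V_k=\operatorname{dist}(x^k,S)^2+H(x^k,w^k,R_k),\qquad\Phi_k(x)=F(x)+R_kr(x)-m.
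$$

*One step.* Evaluate $t_i$ and $d_i$ at $(x^k,w^k,R_k)$, and let $x^*$ be the point of $S$ nearest to $x^k$. Projections are nonexpansive and $L(x^*,w^k)\le m$. The subgradient inequality and (7) therefore give

$$
\mathbb E_k\operatorname{dist}(x^{k+1},S)^2\le\operatorname{dist}(x^k,S)^2-2a_k\Phi_k(x^k)+2a_k\sum_id_i+C\gamma_k^2.\tag{8}
$$

Since $t_i$ lies in the interval onto which (5) projects,

$$
\mathbb E_k(t_i-w_i^{k+1})^2\le(t_i-w_i^k)^2-2b_{k,i}d_i+C\gamma_k^2.
$$

Multiply by $R_k^{-4}|c_i(x^k)|$, use $|c_i(x^k)|\ge d_i/(2R_k)$, and sum over $i$:

$$
\mathbb E_kH(x^k,w^{k+1},R_k)\le H(x^k,w^k,R_k)-R_k^{-5}\sum_ib_{k,i}d_i^2+C\gamma_k^2.\tag{9}
$$

Replacing $x^k$ by $x^{k+1}$ on the left costs at most $CR_k^{-2}a_k\mathbb E_k|\xi^k|\le Ca_k/R_k$. Then replacing $R_k$ by $R_{k+1}$ costs at most $C\Delta_k$. Now add (8) and (9). The gaps disappear, because

$$
2a_kd_i-R_k^{-5}b_{k,i}d_i^2\le a_k^2R_k^5/b_{k,i}\le a_kR_k^5\rho_k.
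$$

With $\varepsilon_k=C(R_k^{-1}+R_k^5\rho_k)\to0$, we obtain

$$
\mathbb E_kV_{k+1}\le V_k-a_k\big(2\Phi_k(x^k)-\varepsilon_k\big)+C(\gamma_k^2+\Delta_k).\tag{10}
$$

*Passage to the limit.* The Lipschitz bounds give $|V_{k+1}-V_k|\le C(a_k|\xi^k|+\gamma_k|\eta^k|+\Delta_k)$, so $\sum\mathbb E(V_{k+1}-V_k)^2<\infty$. Hence, almost surely, $V_{k+1}-V_k\to0$ and the $L^2$-bounded martingale $\sum(V_{k+1}-\mathbb E_kV_{k+1})$ converges. Fix such a sample path and a number $\delta>0$.

There is $\theta>0$ such that, for all large $k$, $\Phi_k(x)\ge\theta$ whenever $x\in X$ and $\operatorname{dist}(x,S)^2\ge\delta/2$. Otherwise, since $R_k\to\infty$, a limit of such points would satisfy $r=0$ and $F\le m$ without lying in $S$. As $H\le CR_k^{-2}\to0$, inequality (10) shows that, for large $k$,

$$
V_k>\delta\quad\Longrightarrow\quad V_{k+1}\le V_k-\theta a_k+p_k,
$$

where $p_k=V_{k+1}-\mathbb E_kV_{k+1}+C(\gamma_k^2+\Delta_k)$ and $\sum p_k$ converges.

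Since $\sum a_k=\infty$ and $V_k\ge0$, we have $V_j\le\delta$ infinitely often. If $n$ is large, $V_n>\delta$, and $j<n$ is the last index with $V_j\le\delta$, then

$$
V_n\le\delta+(V_{j+1}-V_j)+\sum_{j<k<n}p_k.
$$

Here $j\to\infty$ as $n\to\infty$, so $\limsup V_n\le\delta$. As $\delta$ was arbitrary, $V_n\to0$. ■

Theorem 5 also applies to the untruncated iteration of [GW07] on the event that $\lambda^k$ and $w^k$ stay bounded. On that event the iteration coincides with (5) for $\Lambda=N$ and the bounds given after (4), for some integer $N$.

We can now prove the corrected form of Theorem 12 of [GW07].

**Theorem 6** *Let Assumptions 1 and 2 and conditions (3), (4) hold, and fix $\beta>0$.*

1. *For every $\tau>0$, Algorithm 1 with Algorithm 2 stops with probability 1 and visits no segment twice.*
2. *For every $\varepsilon>0$ there is a nonrandom $\tau_0>0$ such that, for $\tau\le\tau_0$, the final point is within distance $\varepsilon$ of a local minimum of (1).*
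3. *This minimum can be taken to be a local minimum in $y$, unless the algorithm stops in Step 3 at a point where the follower's multiplier is not unique.*

**Proof.** By Theorem 5, applied conditionally on the past, each call of Algorithm 2 ends almost surely. If Step 4 leads from $P_s$ to a point $x$ with segment $P_{s'}$, then (6) gives

$$
m_{s'}\le F(x)<F(\bar x)-\tau\le m_s.
$$

So no segment recurs. There are finitely many segments, which proves the first assertion.

A stop in Step 3 is covered by Theorem 3. It remains to show that, for small $\tau$, every possible stopping point of Step 4 is within $\varepsilon$ of a local minimum in $y$. If not, there are $\tau_n\to0$ and corresponding stopping points $\bar x_n\in X$ farther than $\varepsilon$ from all such minima. We may assume that they arise from one segment $P_s$ and converge to a point $x^*$. By (6), $r_s(x^*)=0$, so $x^*$ is feasible.

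Let $x$ be feasible with $|y-y^*|<\beta$. For large $n$ we have $|y-\bar y_n|\le\beta$, and the stopping rule gives $F(x)\ge F(\bar x_n)-\tau_n$. In the limit $F(x)\ge F(x^*)$. Thus $x^*$ is a local minimum in $y$, a contradiction. ■

## 4 Counterexamples

The examples have $Q=0$, and their data do not depend on $\omega$. They satisfy Assumptions 2–4 of [GW07].

**Example 7** (Without truncation, no iterate need approach the solution.) Let $Y=Z=[-2,2]^2$, $A=\operatorname{diag}(1,2)$ and $\mathbf 1=(1,1)^T$. There are no constraints $g$ or $G$, and

$$
f=\tfrac12(z-y)^TA(z-y),\qquad F=\tfrac14|y+z|^2+\mathbf 1^T(y-z).
$$

The response is $z=y$, so the origin is the only local minimum. There is one segment, with $L=F+v^TA(z-y)$.

Start at the feasible point $y=z=\mathbf 1$ with $v=0$; no formula for the initial multiplier is given in [GW07]. A first step with all step sizes equal to 1 gives $z=-y=\mathbf 1$ and $v=0$. Then, for $j=20,21,\dots$, take a block of $j^4$ steps with

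$$
h=2\pi/j^4,\qquad\alpha_x=h/j,\qquad\alpha_u=\alpha_v=jh/2.
$$

These step sizes satisfy (3). While the projection is inactive, $y=-z$ persists. Within block $j$, the complex vector $\psi=z+\mathrm i(v-A^{-1}\mathbf 1)/j$ is multiplied at each step by $I+\mathrm ihA$.

Let $t$ be the sum of the values of $h$ used so far, and put $D=\max_{l=1,2}|\psi_l-e^{\mathrm ilt}|$. Initially $D\le1/20$. Since $|1+\mathrm ilh-e^{\mathrm ilh}|\le2h^2$, a step multiplies $1+D$ by at most $1+2h^2$. At the end of a block $e^{\mathrm ilt}=1$, and passing from $j$ to $j+1$ only shrinks $\operatorname{Im}\psi$, so $D$ does not grow. Therefore

$$
1+D\le1.05\exp\Big(8\pi^2\sum_{j\ge20}j^{-4}\Big)<1.06.
$$

In particular the projection is never active. Since $\cos^2t+\cos^22t\ge7/16$, every iterate has

$$
|y^k|\ge\sqrt7/4-0.06\sqrt2>1/2.
$$

Thus Theorems 11 and 12 of [GW07] fail whichever convergence test is used. The construction borrows the classical device of stiffening an oscillator only at its turning points.

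**Example 8** (The stationarity test may never be passed.) We put an example of Scheel and Scholtes [SS00] in bilevel form. Let $Y=[-1,1]^2$, $Z=[-2,2]$, $f=\frac12(z-y_1)^2$, $g=-z$, and

$$
F=2z-y_1-y_2,\qquad G=\big(y_2-4z,\ y_2-4(z-y_1)\big).
$$

Then $z=y_1^+$ and $\lambda=y_1^-$. The leader minimizes $|y_1|-y_2$ subject to $y_2\le0$, so the origin is the only local minimum.

By Theorem 3, no other point is strongly stationary. If the origin were, it would minimize $\ell$, with $\ell(0)=0$ and $\zeta,\chi\ge0$. But at $(y_1,y_2,z,\lambda)=(0,4t,t,t)$ with small $t>0$ we have $\ell\le F=-2t$. So the algorithm of [GW07], whose only exit is this test, never reaches its termination step.

**Example 9** (The exception in Theorem 6 is needed.) This is an instance of a phenomenon described by Dempe and Dutta [DD12]. Let $Y=[-1,1]$, $Z=[-2,2]$, $F=y$, $f=z$ and $g=(y-z,\,-y-z)$. The point $y=z=0$, $\lambda=(\frac12,\frac12)$ is strongly stationary, with $\zeta=(-\frac12,\frac12)$ and all other multipliers zero. Every $y\in Y$ is feasible, so this point is not a local minimum in $y$.

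## 5 Conclusions

Under Assumptions 1 and 2, the segment algorithm with truncated multipliers and corrected stopping rules terminates almost surely. For small tolerances it stops arbitrarily near a local minimum. The inner iteration is controlled by inequality (10), and the outer one by counting and compactness. The examples show that the printed algorithm does not have this property.

The proof gives no quantitative bound for $\tau_0$. Like Theorem 12 of [GW07], it does not cover tests evaluated from samples. Both questions remain for further work.
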